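# A REGRESSION TYPE PROBLEM FOR GENERAL CLASSES: RATES OF CONVERGENCE AND ONE-SCALE ENTROPY

Claude

*Autonomous unpublished manuscript*

Given the design, let the responses be independent with densities $f(y|x_i,\theta(x_i))$ of known form. The function $\theta$ lies in a pointwise separable class $\Theta$ of maps into a bounded separable metric space, and the $L_1$-distance between two densities is of the order of the distance between their parameters. A minimum distance estimate is constructed in stages. Its risk is bounded, for every design distribution and every convex loss, through the packing entropy of small sup-norm balls of $\Theta$. If the Kullback information is at most quadratic and the members of $\Theta$ agree at one point, this gives the minimax risk for the $p$th power loss under the least favorable design, for all $1\le p<\infty$, up to a factor $(\log n)^7$ and a term of order $1/n$. The constants depend neither on $\Theta$ nor on the dimension of the parameter. The bound fails for every $p<1$. When Kolmogorov's entropy is $O(\varepsilon^{-\gamma})$, the rate $n^{-1/(2+\gamma)}$ is attained in $L_p$ of any design distribution, for every $p<2+\gamma$.

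*Key words and phrases.* Minimum distance estimation, nonparametric regression, minimax risk, arbitrary design, local entropy.

## 1. Introduction

Nonparametric rates of convergence are usually read off from the equation $n\varepsilon^2=\log N(\varepsilon)$, where $\log N$ is an entropy of the parameter space. Yatracos (1989) established such a rule for the *regression type problem*, in which $\theta(x)$ is a parameter of the conditional density and need not be a mean. For $q$-smooth real functions on $[0,1]^d$, $d=1,2$, and a design that fills the cube, his estimate has $L_1$-rate $n^{-q/(2q+d)}$. Beyond smoothness classes, two questions remain.

1. Which feature of a general class $\Theta$ determines the best rate in $L_1$, or in $L_p$, when the design distribution is arbitrary?
2. Does the answer survive when $\theta(x)$ is a vector of any dimension, or a whole density?

Kolmogorov's entropy does not answer the first question: two classes whose entropies differ by a logarithm can have $L_1$-rates $D/n$ and $(D/n)^{1/2}$ (Remark 1). The observation behind both answers is that *for a convex loss, the cost of errors of size $\varepsilon$ is governed by sets of functions that nowhere differ by much more than $\varepsilon$.* Larger differences can be dealt with at earlier stages.

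Accordingly, let $H(\varepsilon)$ be the largest log-cardinality of a subset of $\Theta$ which, on some design, is $\varepsilon$-separated in $L_1$ and has sup-norm diameter at most a fixed multiple of $\varepsilon$. Theorem 1 compares the minimax risk for the $p$th power loss, $1\le p<\infty$, with

$$\sup_{0<\varepsilon\le1}\ \varepsilon^p\min\Big\{1,\frac{H(\varepsilon)}{n\varepsilon^2}\Big\}.$$

It uses the following conditions.

1. The $L_1$-distance of two conditional densities is of the order of the distance of their parameters.
2. The form of the density is known.
3. For the lower bound only, the Kullback information is at most quadratic and the members of $\Theta$ agree at one point.

The two bounds match up to $(\log n)^7$ and an additive term of order $1/n$, and one estimate serves for all $p$. Without the common point, the same holds after maximizing over sample sizes up to $n$. No smoothness, convexity or entropy growth is required of $\Theta$, and the model need have no order structure. Theorem 2 removes the logarithms when Kolmogorov's entropy is polynomial, and contains the theorem of Yatracos (1989). Theorem 3 covers the two irregular models for which his rate was not optimal.

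Yatracos (1992) removed the restriction $d\le2$, and Nicoleris and Yatracos (1997) treated additive and multiplicative classes. For Hellinger and quadratic losses, rates follow from entropy by the theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999); see also Baraud, Birgé and Sart (2017) and Baraud and Chen (2020). The closest results for arbitrary designs are those of Rakhlin, Sridharan and Tsybakov (2017) for quadratic loss and of Bilodeau, Foster and Roy (2023) for Kullback and squared Hellinger loss. Their bounds are sharp under parametric or polynomial entropy growth, in the second paper up to logarithms.

For absolute loss and real $\theta$, Bartlett, Long and Williamson (1996) showed that the fat-shattering dimension decides whether learning from noisy values is possible. For binary responses, Simon (1996) proved lower bounds of the same form as ours, with a shattering dimension in place of $H$, and showed them to be nearly sharp under further conditions. None of these works determines the $L_p$-risk of a general class for $p\ne2$.

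Several tools are borrowed. The comparison sets are those of Yatracos (1985, 1989). Lemma 1 adapts the minimax and majority argument for sample compression of Moran and Yehudayoff (2016) to partially defined functions, in the spirit of Alon, Hanneke, Holzman and Moran (2021), using the metric median of Nemirovsky and Yudin (1983). Related covering bounds for real functions are in Alon, Ben-David, Cesa-Bianchi and Haussler (1997) and Aiyer et al. (2026). Prediction at a new point follows the leave-one-out idea of Haussler, Littlestone and Warmuth (1994).

## 2. Notation, definitions, assumptions

Let $\mathcal X$ be a measurable space and $(T,\rho)$ a separable metric space with $\rho\le1$. For $x\in\mathcal X$ and $t\in T$, the probability $P_{x,t}$ has a jointly measurable density $f(y|x,t)$ with respect to a $\sigma$-finite measure $\mu$. The $L_1(\mu)$-norm is $\|\cdot\|$, and $K$ denotes Kullback information.

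The class $\Theta$ consists of measurable maps from $\mathcal X$ to $T$. It is assumed throughout to be *pointwise separable*: every member is the pointwise limit of a sequence from a fixed countable subclass. Sup-norm compact classes have this property.

Unless otherwise stated, $X_1,\dots,X_n$ are independent with an unknown law $Q$. Given the design, the $Y_i$ are independent with laws $P_{X_i,\theta(X_i)}$. Estimates may be randomized.

**DEFINITION.** A *loss* is a convex function $L:[0,\infty)\to[0,\infty)$ with $L(0)=0$; thus $L(u)/u$ is nondecreasing. The minimax risk is

$$R_n(L)=\inf_{\tilde\theta}\ \sup_Q\ \sup_{\theta\in\Theta}\ E\int L\big(\rho(\tilde\theta(x),\theta(x))\big)\,Q(dx),\qquad n\ge0.$$

The following assumptions will be used.

**A1.** There are $0<C_1\le C_2$ such that, for all $x,t,s$,
$$C_1\rho(t,s)\le\|f(\cdot|x,t)-f(\cdot|x,s)\|\le C_2\rho(t,s).$$

**A2.** The function $f$ and the class $\Theta$ are known.

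**A3.** Here $\mathcal X=[0,1]^d$ and the design points need not be independent. For each $\lambda\in(0,1/d)$ there is $c>0$ such that, with probability tending to one, every ball of radius $n^{-\lambda}$ centered in $\mathcal X$ contains at least $cn^{1-\lambda d}$ design points.

**A4.** For every $x$ and every finite $T_0\subset T$ there is a probability $P^*$ with $K(P_{x,t},P^*)\le C_3(\operatorname{diam}T_0)^2$ for all $t\in T_0$.

When $T$ is an interval, A1–A3 are the assumptions of Yatracos (1989). We use A3 only to recover his theorem, and A4 only for lower bounds. Put

$$\kappa=\frac{C_1}{10C_2},\qquad \Lambda=\frac{720}{\kappa},\qquad \varepsilon_j=4^{-j},\qquad \delta_j=\frac{16\varepsilon_j}{\Lambda}=\frac{\kappa\varepsilon_j}{45}.$$

**DEFINITION.** The *one-scale entropy* $H(\varepsilon)\in[0,\infty]$ is the supremum of $\log|F|$ over the finite sets $F\subset\Theta$ for which some finitely supported probability $\nu$ on $\mathcal X$ satisfies

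$$\int\rho(g,g')\,d\nu>\varepsilon,\qquad \max_{x\in\operatorname{supp}\nu}\rho(g(x),g'(x))\le\Lambda\varepsilon \tag{1}$$

for all distinct $g,g'\in F$. For a loss $L$, let

$$r_n(L)=\sup_{0<\varepsilon\le1}L(\varepsilon)\min\Big\{1,\frac{H(\varepsilon)}{n\varepsilon^2}\Big\}.$$

Unlike the local entropy of Le Cam and Birgé, $H$ is localized in the sup-norm. It need not be monotone.

**EXAMPLE 1.** The normal, exponential, Poisson, geometric and binomial models of Yatracos (1989) satisfy A1, with the compact parameter interval rescaled to length one. They are smoothly parametrized exponential families, so A4 holds too.

**EXAMPLE 2.** Let $Y$ be normal with mean $t$ and identity covariance, where $T$ is a subset of $R^k$ or $\ell_2$ of diameter at most one. The $L_1$-distance is $4\Phi(|t-s|/2)-2$ and the Kullback information is $|t-s|^2/2$. Thus A1 and A4 hold with constants free of the dimension.

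**EXAMPLE 3.** Let $T$ be any separable set of densities, with the total variation distance as $\rho$. Then A1 is automatic. The upper bounds of Theorems 1 and 2 therefore apply to general classes of conditional densities.

Four standard inequalities are needed. The $\sigma_i$ are independent random signs.

**I1** [McDiarmid (1989)]. If $W$ is a function of $m$ independent variables, and changing one of them changes $W$ by at most 1, then $P(W\ge EW+u)\le e^{-2u^2/m}$ for $u>0$.

**I2.** For $N$ vectors $v$ of Euclidean norm at most $r$, $E\max_v\sum\sigma_iv_i\le r(2\log N)^{1/2}$.

**I3** [Ledoux and Talagrand (1991), Theorem 4.12]. If the $\phi_i$ are 1-Lipschitz and vanish at 0, then over any bounded set of vectors $u$,
$$E\sup_u\Big|\sum\sigma_i\phi_i(u_i)\Big|\le2E\sup_u\Big|\sum\sigma_iu_i\Big|.$$

**I4.** If $N\ge2$ laws $P$ satisfy $K(P,P^*)\le(\log N)/8$ for a common $P^*$, every test among them errs with probability at least $1/5$ under one of them. This follows from Fano's inequality for $N\ge3$ and from Pinsker's for $N=2$.

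## 3. Construction of the estimate, upper and lower bounds

In Theorems 1 and 3 and in the lemmas, $C$ and $c$ are positive constants depending only on $C_1,C_2$ and, in lower bounds, $C_3$.

**THEOREM 1.** *Let $n\ge2$.*

(a) *Under* A1 *and* A2 *there is an estimate $\tilde\theta_n$ such that, for every $Q$, every $\theta\in\Theta$ and every loss $L$,*

$$E\int L\big(\rho(\tilde\theta_n,\theta)/\Lambda\big)\,dQ\le C(\log n)^7r_n(L)+\frac{3L(1)}n. \tag{2}$$

(b) *Under* A4, *for every loss $L$,*

$$\max_{0\le k\le n}\frac{k+1}{n}\,R_k\big(L(2\,\cdot)\big)\ge c\,r_n(L).$$

*If moreover all members of $\Theta$ agree at some point of $\mathcal X$, then $R_n(L(2\,\cdot))\ge c\,r_n(L)$.*

Thus, under A1, A2 and A4 and with a common point, the losses $L(u)=u^p$, $1\le p<\infty$, satisfy

$$c\,2^{-p}r_n(L)\le R_n(L)\le C\Lambda^p\{(\log n)^7r_n(L)+n^{-1}\}.$$

In proving upper bounds we may take $\Theta$ countable. Indeed, passing to the countable subclass does not increase $H$. By A1 and dominated convergence, the risk of a given estimate is continuous under pointwise limits of $\theta$. Every choice made in constructing the estimate is the first admissible one in a fixed countable list, which ensures measurability.

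Fix for now a design $x_1,\dots,x_n$, and write $g_i=g(x_i)$.

**DEFINITION.** Let $a\in T^n$. A finite set $\mathcal N\subset T^n$ is a *$j$-net at $a$* if for each $g\in\Theta$ there is $z\in\mathcal N$ such that

$$\rho(z_i,g_i)\le\kappa\varepsilon_j\quad\text{for every } i \text{ with } \rho(a_i,g_i)\le8\varepsilon_j.$$

Such a net refines a preliminary estimate $a$ wherever that estimate is accurate. Nothing is required at the other points.

**LEMMA 1.** *If $H(\delta_j)<\infty$, then at every $a$ there is a $j$-net with $\log|\mathcal N|\le CH(\delta_j)\log^2(2n)$.*

**PROOF.** Write $\delta=\delta_j$, $H=H(\delta)$ and $I(g)=\{i:\rho(a_i,g_i)\le8\varepsilon_j\}$. On $I(g)\cap I(g')$ one has $\rho(g_i,g_i')\le\Lambda\delta$. If $H=0$, taking $\nu$ to be a point mass in (1) improves this to $\rho(g_i,g'_i)\le\delta$, and a single vector is a $j$-net. Assume therefore $H\ge\log2$.

For a finite sequence $S$ of indices, let $\Theta_S$ consist of the $g$ for which $I(g)$ contains all entries of $S$. Let $d_S(g,g')$ be the average of $\rho(g_i,g'_i)$ along $S$. Choose greedily a maximal set $F_S\subset\Theta_S$ whose mutual $d_S$-distances exceed $\delta$. Then $|F_S|\le e^H$ by (1), and every member of $\Theta_S$ is within $\delta$ of $F_S$.

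Put $m=\lceil2\Lambda^2H\rceil$. A *description* is a triple $(S,S',g^0)$, where $S$ has length $m$, $S'$ has length $m-1$, and $g^0\in F_S$. There are at most $n^{2m}e^H$ descriptions. A description predicts a value at the index $i$ as follows. Let $S''=(S',i)$, take the first $g'\in\Theta_{(S,S'')}$ with $d_S(g',g^0)\le\delta$, and predict $g'_i$. If there is no such $g'$, predict $a_i$.

Fix $g\in\Theta$ with $I(g)\neq\emptyset$, and a probability $\pi$ on $I(g)$. Draw $i$ and the entries of $S,S'$ independently from $\pi$. Let $g^0$ be the first member of $F_S$ within $\delta$ of $g$. Then $g'$ exists, since $g$ is admissible, and $d_S(g',g)\le2\delta$. As $g'$ does not depend on the order of $S''$,

$$E\rho(g'_i,g_i)=E\,d_{S''}(g',g)\le2\delta+E\sup_{g''\in\Theta_{(S,S'')}}\{d_{S''}(g'',g)-d_S(g'',g)\}.$$

Exchanging the $k$th entries of $S$ and $S''$ changes neither their law nor $\Theta_{(S,S'')}$. Random signs may therefore be attached to the $m$ differences averaged in the braces, each of which is at most $\Lambda\delta$ in absolute value. Replacing $g''$ by its neighbor in $F_{(S,S'')}$ changes the signed average by at most $2\delta$. By I2,

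$$E\rho(g'_i,g_i)\le4\delta+\Lambda\delta(2H/m)^{1/2}\le5\delta.$$

Hence, for every $\pi$, some description predicts $g$ within $15\delta$ on a set of $\pi$-measure at least $2/3$. By the minimax theorem for finite games, there is a random description which, at each $i\in I(g)$, does so with probability at least $2/3$. Take $N=\lceil18\log(2n)\rceil$ independent copies. By I1, with probability at least $1-ne^{-N/18}>0$, more than half of them are within $15\delta$ of $g_i$ at every $i\in I(g)$.

To any list of $N$ descriptions associate a vector $z$. Its coordinate $z_i$ is the first prediction at $i$ lying within $30\delta$ of more than half of the predictions, or $a_i$ if there is none. For the list just found, such a prediction exists at every $i\in I(g)$. Since two majorities intersect, $\rho(z_i,g_i)\le45\delta=\kappa\varepsilon_j$. These vectors, together with $a$, form a $j$-net of at most $1+(n^{2m}e^H)^N$ elements. □

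The estimate uses a fresh part of the sample at each scale. Let $0<w_1\le\dots\le w_J$ have sum $1/2$. Independently of the data, give the indices independent labels with $P(\tau_i=0)=1/2$ and $P(\tau_i=j)=w_j$.

**LEMMA 2.** *Assume* A1 *and* A2. *Suppose that for each $j\le J$ and each $a$ there is a $j$-net at $a$ of at most $e^{h_j}$ elements, where $h_j=0$ or $h_j\ge1$. Put*

$$\Gamma_j=\sum_{l\le j}\frac1{w_l}\Big(\frac{h_l}{\varepsilon_l}\Big)^{1/2},\qquad M=\frac{200}{C_1},\qquad m_j=\frac{M^2\Gamma_j^2}{\varepsilon_j},\qquad \eta=\sum_{j:\,h_j>0}e^{-h_j}.$$

*There is an estimate $\hat\theta\in\Theta$, not using the responses with label 0, such that for each $\theta\in\Theta$, with probability at least $1-\eta$,*

$$\#\{i:\tau_i=0,\ \rho(\hat\theta_i,\theta_i)>4\varepsilon_j\}\le4m_j,\qquad j=1,\dots,J. \tag{3}$$

**PROOF.** Set $\Gamma_0=m_0=0$ and note that $m_j\ge4m_{j-1}$. Let $I_j=\{i:\tau_i\notin\{1,\dots,j-1\}\}$ and $w_j'=P(\tau_i=j\mid i\in I_j)\ge w_j$.

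*The construction.* Stage $j$ produces a vector $a^j$ and, for every $g\in\Theta$, a set $U_j(g)$ of exceptional indices. Let $a^0$ be the vector of values of the first member of $\Theta$, and let $U_0(g)=\emptyset$.

At stage $j$ take a $j$-net $\mathcal N_j$ at $a^{j-1}$, and let $z^j(g)$ be its element assigned to $g$. The candidates are

$$G_j=\{g\in\Theta:|U_l(g)|\le2m_l\text{ for all }l<j\}.$$

For $g,g'\in G_j$ define

$$D(g,g')=\{i\in I_j:\rho(z_i^j(g),z_i^j(g'))>\varepsilon_j\}\setminus\big(U_{j-1}(g)\cup U_{j-1}(g')\big),$$

$$A_i(g,g')=\{y:f(y|x_i,z_i^j(g))>f(y|x_i,z^j_i(g'))\}.$$

The distance of $\theta'\in\Theta$ from the data is

$$\Delta_j(\theta')=\max\frac1{|D(g,g')|}\bigg|\sum_{i\in D(g,g')}\Big(\frac{1\{\tau_i=j,\ Y_i\in A_i(g,g')\}}{w_j'}-P_{x_i,\theta'_i}(A_i(g,g'))\Big)\bigg|.$$

The maximum is over the pairs in $G_j$ with $|D(g,g')|>m_j$, and is 0 if there are none. Let $\hat\theta^j$ be the first member of $G_j$ with $\Delta_j\le C_1\varepsilon_j/8$, or the first member of $\Theta$ if there is none. Put

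$$a^j=z^j(\hat\theta^j),\qquad B_j(g)=\{i\in I_j:\rho(z_i^j(g),a_i^j)>\varepsilon_j\},\qquad U_j(g)=U_{j-1}(g)\cup B_j(g).$$

The estimate is $\hat\theta=\hat\theta^J$.

Since $1\le8\varepsilon_1$ and $2\varepsilon_{j-1}=8\varepsilon_j$, induction on $j$ gives, for every $g\in\Theta$,

$$\rho(g_i,z_i^j(g))\le\kappa\varepsilon_j\ \text{ on } I_j\setminus U_{j-1}(g),\qquad \rho(g_i,a_i^j)\le2\varepsilon_j\ \text{ on } I_j\setminus U_j(g). \tag{4}$$

*The true function is close to the data.* If $h_j=0$, the net has one element, so $B_j(g)=\emptyset$ and $\Delta_j=0$. If $h_j\ge1$, we show that

$$P\{\Delta_j(\theta)>C_1\varepsilon_j/8\}\le e^{-h_j}. \tag{5}$$

Condition on $I_j$ and on the pairs $(\tau_i,Y_i)$, $i\notin I_j$. This fixes $\mathcal N_j$, $G_j$ and the sets $B_l(g)$, $l<j$, and leaves the remaining pairs independent.

Fix $z,z'\in\mathcal N_j$. Let $D_0=\{i\in I_j:\rho(z_i,z_i')>\varepsilon_j\}$, and let $V_i$ be the indicator that $\tau_i=j$ and $f(Y_i|x_i,z_i)>f(Y_i|x_i,z'_i)$. For $l<j$, the family $\mathcal B_l=\{B_l(g):g\in G_j\}$ has at most $e^{h_l}$ members, each of size at most $2m_l$. Consider

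$$W=\max_U\Big|\sum_{i\in D_0\setminus U}(V_i-EV_i)\Big|,$$

where $U$ runs over the unions $\bigcup_{l<j}(B_l\cup B_l')$ with $B_l,B'_l\in\mathcal B_l$.

A union bound over $U$ would charge the entropy of all earlier scales to scale $j$. Instead, write

$$1\{i\notin U\}=1-\min(1,u_i),\qquad u_i=\sum_{l<j}\big(1_{B_l}(i)+1_{B_l'}(i)\big).$$

Use symmetrization, then I3 given the $V_i$ with $\phi_i(u)=V_i\min(1,u)$, and then I2. The scales separate:

$$EW\le\tfrac12|D_0|^{1/2}+8\sum_{l<j}E\max_{B\in\mathcal B_l}\Big|\sum_{i\in D_0\cap B}\sigma_i\Big|\le\tfrac12|D_0|^{1/2}+23\sum_{l<j}(m_lh_l)^{1/2}.$$

Apply I1 with $u=(3h_j|D_0|/2)^{1/2}$ to each of the at most $e^{2h_j}$ pairs $z,z'$. With probability at least $1-e^{-h_j}$, all of them satisfy

$$W\le2(h_j|D_0|)^{1/2}+23\sum_{l<j}(m_lh_l)^{1/2}.$$

Let $g,g'\in G_j$ have $|D(g,g')|>m_j$, and take $z=z^j(g)$, $z'=z^j(g')$. Then $|D_0|\le|D(g,g')|+4m_{j-1}\le2|D(g,g')|$. Consequently

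$$w'_j\Delta_j(\theta)\le\frac{23}{m_j}\sum_{l\le j}(m_lh_l)^{1/2}=\frac{23M}{m_j}\sum_{l\le j}w_l\Gamma_l(\Gamma_l-\Gamma_{l-1})\le\frac{23w_j\varepsilon_j}{M}.$$

This proves (5).

*The induction.* Suppose that $\Delta_j(\theta)\le C_1\varepsilon_j/8$ for all $j$, an event of probability at least $1-\eta$. Assume $\theta\in G_j$, as is true for $j=1$. Then $\hat\theta^j\in G_j$ and $\Delta_j(\hat\theta^j)\le C_1\varepsilon_j/8$. For $i\in D(\theta,\hat\theta^j)$ and $A_i=A_i(\theta,\hat\theta^j)$, A1 and (4) give

$$P_{x_i,\theta_i}(A_i)-P_{x_i,\hat\theta_i^j}(A_i)\ge\tfrac12C_1\varepsilon_j-C_2\kappa\varepsilon_j=0.4\,C_1\varepsilon_j.$$

If $|D(\theta,\hat\theta^j)|>m_j$, the average of the left side would be at most $\Delta_j(\theta)+\Delta_j(\hat\theta^j)\le C_1\varepsilon_j/4$. Hence $|D(\theta,\hat\theta^j)|\le m_j$. Now

$$U_j(\theta)\subset U_{j-1}(\theta)\cup U_{j-1}(\hat\theta^j)\cup D(\theta,\hat\theta^j).$$

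So $|U_j(\theta)|\le4m_{j-1}+m_j\le2m_j$, and the induction continues.

Finally, $\hat\theta\in G_J$ and $B_J(\hat\theta)=\emptyset$, so $|U_j(\hat\theta)|\le2m_j$ for all $j\le J$. An index with label 0 belongs to every $I_j$. The second part of (4), applied to $\theta$ and $\hat\theta$, gives (3). □

*From the design to $Q$.* Suppose the same $h_j$ serve for all designs of $n+1$ points. To define $\tilde\theta_n(x)$, insert $x$ with label 0 at a uniformly random position in the sample. Label the other points at random, compute $\hat\theta$, and evaluate it at $x$.

When $x$ is drawn from $Q$, this is the experiment with $n+1$ independent labelled observations, conditioned on a uniformly chosen index having label 0. That event has probability $1/2$, so the conditioning at most doubles probabilities. Sort the error into the intervals $(4\varepsilon_j,16\varepsilon_j]$. For every nondecreasing $\psi\ge0$, (3) yields

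$$E\int\psi(\rho(\tilde\theta_n,\theta))\,dQ\le\psi(4\varepsilon_J)+\sum_{j\le J}\psi(16\varepsilon_j)\min\Big\{1,\frac{8m_j}n\Big\}+2\eta\,\psi(1). \tag{6}$$

For a fixed design, split the indices by fair coins and run the construction twice, each half in turn carrying the label 0. Let $\hat t_i$ be the value from the run in which $i$ has label 0. The right side of (6) then also bounds $En^{-1}\sum\psi(\rho(\hat t_i,\theta_i))$.

**PROOF OF THEOREM 1.** (a) Let $J$ be the largest integer not exceeding $\lceil\log_4n\rceil$ for which $H(\delta_1),\dots,H(\delta_J)$ are finite. If $J=0$, any estimate will do, since $L(1/\Lambda)\le L(\delta_1)\le r_n(L)$.

Otherwise take $w_j=1/(2J)$ and $h_j=CH(\delta_j)\log^2n$. For large $C$, Lemma 1 supplies the nets and every positive $h_j$ is at least $2\log n$. Thus $\eta\le1/n$, and

$$m_j\le C(\log n)^6\max_{l\le j}\frac{H(\delta_l)}{\delta_l\delta_j}.$$

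Use (6) with $\psi(u)=L(u/\Lambda)$, so that $\psi(16\varepsilon_j)=L(\delta_j)$. For $l\le j$, convexity gives $L(\delta_j)\le(\delta_j/\delta_l)L(\delta_l)$. Therefore

$$L(\delta_j)\min\Big\{1,\frac{H(\delta_l)}{n\delta_l\delta_j}\Big\}\le L(\delta_l)\min\Big\{1,\frac{H(\delta_l)}{n\delta_l^2}\Big\}\le r_n(L). \tag{7}$$

The sum in (6) is thus at most $C(\log n)^7r_n(L)$. The first term equals $L(\delta_{J+1})$. It is at most $L(1)/n$ if $J=\lceil\log_4n\rceil$. Otherwise $H(\delta_{J+1})=\infty$, and it is at most $r_n(L)$. This proves (2).

(b) Let $F$ and $\nu$ satisfy (1), with $|F|\ge2$, and put $b=\log|F|/(8C_3\Lambda^2\varepsilon^2)$. Take $k=\min(n,\lfloor b\rfloor)$ observations with $Q=\nu$. By A4, their laws under the members of $F$ have Kullback information at most $(\log|F|)/8$ with respect to a common law.

Given an estimate $\tilde\theta$, apply I4 to the test that selects its nearest neighbor in $F$ for the $L_1(\nu)$-distance. For some $\theta\in F$, one has $\int\rho(\tilde\theta,\theta)\,d\nu\ge\varepsilon/2$ with probability at least $1/5$. Jensen's inequality gives $R_k(L(2\,\cdot))\ge L(\varepsilon)/5$, while $k+1\ge\min(n,b)$.

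If the members of $\Theta$ agree at $x_0$, take $n$ observations and $\lambda=\min(1,b/n)$. Let $Q$ be $\lambda\nu$ plus mass $1-\lambda$ at $x_0$. Observations at $x_0$ carry no information, so the same argument gives $R_n(L(2\,\cdot))\ge\lambda L(\varepsilon)/5$. In both cases take the supremum over $F$ and $\varepsilon$. □

Let $\Theta_{q,d}$ be the bounded Hölder class of smoothness $q$ on $[0,1]^d$ considered by Yatracos (1989). Its sup-norm entropy is of order $\varepsilon^{-d/q}$ [Kolmogorov and Tikhomirov (1959)].

**THEOREM 2.** *Assume* A1 *and* A2. *Suppose that for $0<\varepsilon\le1$ the class $\Theta$ has a sup-norm $\varepsilon$-dense subset of log-cardinality at most $B\varepsilon^{-\gamma}$, where $\gamma>0$. For $n\ge2$ there is an estimate such that, for all $Q$, all $\theta\in\Theta$ and all $0<p<2+\gamma$,*

$$E\int\rho(\tilde\theta_n,\theta)^p\,dQ\le Cn^{-p/(2+\gamma)},$$

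*with $C$ depending only on $C_1,C_2,B,\gamma,p$. The same bound is attained for the average loss on any fixed design.*

*If $\Theta=\Theta_{q,d}$ and* A3 *holds, then for all $d\ge1$ and $1\le p<2+d/q$ some estimate has $L_p(dx)$-error $O_P(n^{-q/(2q+d)})$, uniformly in $\theta$.*

**PROOF.** A sup-norm $\kappa\varepsilon_j$-dense set is a $j$-net at every $a$. Let $J$ be the first integer with $\varepsilon_J\le n^{-1/(2+\gamma)}$. Take $h_j=B(\kappa\varepsilon_j)^{-\gamma}+2\log n$ and $w_j$ proportional to $(J+1-j)^{-2}$. Then $\eta\le1/n$. The numbers $(h_l/\varepsilon_l)^{1/2}$ at least double at each step, so $m_j\le C(J+1-j)^4h_j/\varepsilon_j^2$. By (6), in either design, the risk is at most

$$C\varepsilon_J^p+\frac Cn\sum_{j\le J}(J+1-j)^4\big(\varepsilon_j^{p-2-\gamma}+\varepsilon_j^{p-2}\log n\big)+\frac2n.$$

Since $p<2+\gamma$, the first part of the sum contributes at most $C\varepsilon_J^{p-2-\gamma}/n\le C\varepsilon_J^p$. The second contributes at most $C(\log n)^6\max(1,\varepsilon_J^{p-2})/n$. This and $2/n$ are $O(\varepsilon_J^p)$, because $n\varepsilon_J^2$ and $n\varepsilon_J^p$ grow like powers of $n$. The passage to $L_p(dx)$ is in the Appendix. □

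**THEOREM 3.** *Assume* A2, *and assume* A1 *with the Hellinger distance $\|f(\cdot|x,t)^{1/2}-f(\cdot|x,s)^{1/2}\|_2$ in place of the $L_1$-distance. For $n\ge2$, one estimate satisfies* (2), *with $(\log n)^4$ in place of $(\log n)^7$, for all $Q$, all $\theta\in\Theta$ and all losses such that $L(u)/u^2$ is nondecreasing.*

**PROOF.** Take $J$, $h_j$ and the labels as in the proof of Theorem 1(a). Let $\mathcal Z_0=\{a^0\}$, and let $\mathcal Z_j$ be the union of the $j$-nets at the members of $\mathcal Z_{j-1}$. Then $\log|\mathcal Z_j|\le\bar h_j=\sum_{l\le j}h_l$. By induction, every $g$ is within $\kappa\varepsilon_j$ of some $z^j(g)\in\mathcal Z_j$ at all design points.

We use tests of the Le Cam–Birgé type. For $z,z'\in\mathcal Z_j$, let $D=\{i:\rho(z_i,z'_i)>\varepsilon_j\}$. Let $f_i,f_i'$ be the densities at $x_i$ with parameters $z_i,z'_i$, and put $\phi_i=(f_i'-f_i)/(f_i'+f_i)$, with $0/0=0$. Set $m_j=240\bar h_j/(C_1\varepsilon_j)^2$. Reject $g$ if, for some $j\le J$, for $z=z^j(g)$ and for some $z'\in\mathcal Z_j$,

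$$|D|>m_j\quad\text{and}\quad\sum_{i\in D,\ \tau_i\ne0}\phi_i(Y_i)\ge0.$$

Let $\hat\theta$ be the first function not rejected, or the first member of $\Theta$ if all are rejected.

Take $z=z^j(\theta)$ and $i\in D$. Put $v=\int(f_i'-f_i)^2/(f_i'+f_i)\,d\mu\ge C_1^2\varepsilon_j^2$. Under $f_i$, the variable $\phi_i$ has mean $-v/2$ and second moment at most $v$. The true density is within Hellinger distance $C_2\kappa\varepsilon_j\le v^{1/2}/10$ of $f_i$. As $|\phi_i|\le1$, the triangle and Cauchy–Schwarz inequalities give

$$E\phi_i^2\le1.21v,\qquad E\phi_i\le-0.5v+0.21v.$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $E\exp(1\{\tau_i\ne0\}\phi_i/10)\le1-v/120$. Hence $\theta$ is rejected at level $j$ with probability at most $e^{-\bar h_j}$, and never if $\bar h_j=0$. The total is at most $1/n$.

The statistic changes sign when $z$ and $z'$ are exchanged. So if $\theta$ is not rejected, the pair $z^j(\theta),z^j(\hat\theta)$ has $|D|\le m_j$. Thus (3) and (6) hold with $\eta\le 1/n$ and

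$$m_j\le C(\log n)^3\max_{l\le j}H(\delta_l)/\delta_j^2.$$

Conclude as in (7), now using $L(\delta_j)\le(\delta_j/\delta_l)^2L(\delta_l)$. □

**REMARK 1.** In the normal model let $\mathcal X=\{0,\dots,D\}$, $D\le n$, and $\theta(0)=0$. If the other values range over $[0,1]$, then $H(\varepsilon)$ is of order $D$ for all small $\varepsilon$. If they range over $\{0,1\}$, then $H(\varepsilon)=0$ for $\varepsilon<1/\Lambda$. For absolute loss, $r_n$ is of order $(D/n)^{1/2}$ in the first case and $D/n$ in the second. Yet the two classes have the same fat-shattering dimensions, and their entropies differ only by a factor $\log(1/\varepsilon)$.

For parameters of high dimension, counting shattered design points is inadequate for another reason. The constant maps into a ball of $R^k$ have $H(\varepsilon)$ of order $k$ for small $\varepsilon$, although no two points can be given values independently.

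**REMARK 2.** For the uniform and shifted exponential models [Examples 6 and 7 of Yatracos (1989)], take $\rho$ proportional to $|t-s|^{1/2}$. The Appendix verifies A4 and the assumption of Theorem 3. Theorems 3 and 1(b) then give bounds for $|t-s|^p$, $1\le p<\infty$, that match in the same sense as before. All seven models of that paper are therefore covered.

**REMARK 3.** Convexity of the loss is needed. The Appendix shows that, for every $p<1$, (2) fails by a power of $n$ for $L(u)=u^p$. Theorem 2 cannot be extended to $p>2+\gamma$: under A4, Theorem 1(b) applied to two distinct members of $\Theta_{q,d}$ that agree at a point gives a risk of at least $c/n$.

**REMARK 4.** Some logarithmic factor in (2) is unavoidable. For binary responses and a fixed multiple of the indicators of sets with at most $D$ points, the quadratic risk is at least of order $(D/n)\log(en/D)$ [Rakhlin, Sridharan and Tsybakov (2017), Theorem 6]. The packing bound for Vapnik–Chervonenkis classes gives $r_n=O(D/n)$ there. The exponent 7 is not claimed to be the best possible. The lower bounds concern the least favorable design, and a particular $Q$ may permit a faster rate. The estimates are not computationally practical.

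## APPENDIX

**Irregular models (Remark 2).** For the uniform laws on $[0,t]$, with $t\le s$ in a compact subset of $(0,\infty)$, the squared Hellinger distance is $2\{1-(t/s)^{1/2}\}$ and $K(P_t,P_s)=\log(s/t)$. For the densities $e^{t-y}1\{y\ge t\}$, with $t\ge s$ in a compact interval, these quantities are $2\{1-e^{-(t-s)/2}\}$ and $t-s$. All four are of order $|t-s|$. In A4, take for $P^*$ the law with the largest parameter in the first model and the smallest in the second.

**Lebesgue measure (Theorem 2).** Let $b=n^{-1/(2q+d)}$. In a finite $b^q$-dense subset of $\Theta_{q,d}$, choose $\theta^*$ closest to $(\hat t_i)$ in the empirical $L_p$-norm. By the fixed design bound and the triangle inequality, $g=\theta^*-\theta$ has empirical norm $O_P(b^q)$.

Divide $[0,1]^d$ into equal cubes of side between $M'b$ and $2M'b$, where $M'$ is a large constant. On a cube $S$, the function $g$ is within $Cb^q$ of a Taylor polynomial $P$ of degree less than $q$. By equivalence of norms on polynomials, $P$ has Lipschitz constant at most $C_{q,d}\sup_S|P|/(M'b)$ on $S$. For large $M'$, the interior of $S$ thus contains a ball of radius $b$ on which $|P|\ge\frac12\sup_S|P|$.

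On the event in A3 with $\lambda=1/(2q+d)$, this ball contains at least $cnb^d$ design points. Summing over the cubes gives

$$\int|g|^p\,dx\le Cb^{qp}+\frac Cn\sum_i|g(x_i)|^p,$$

which proves the assertion.

**Failure for $0<p<1$ (Remark 3).** Let the responses be normal with mean $\theta(x)$ and variance one, and let $Q$ be uniform on $\mathcal X=\{1,\dots,n\}$. Put

$$\beta=\frac{1-p}9,\qquad a=n^{-\beta},\qquad \zeta=n^{-1/2+3\beta/2},\qquad s=\zeta a.$$

Let $\Theta$ consist of the constant $s$ and the functions $a1_S$ with $|S|\le2\zeta n$. Take $n$ large.

If $\Lambda\varepsilon<a-s$, a set satisfying (1) contains at most one function $a1_S$. Then $H(\varepsilon)\le\log2$, and $H(\varepsilon)=0$ unless $\varepsilon\ge s/\Lambda$. For larger $\varepsilon$, $H(\varepsilon)\le\log|\Theta|\le C\zeta n\log n$. With $L(u)=u^p$ in the definition of $r_n$, it follows that

$$r_n(L)+n^{-1}\le C\big(s^{p-2}/n+a^{p-2}\zeta\log n\big)\le Cs^pn^{-\beta}\log n.$$

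Now put each point in $S$ independently with probability $\zeta$. Then $|S|\le2\zeta n$ with probability tending to one. Let $N_x$ be the number of observations at $x$. Let $Z,Z'$ be independent copies of $a1_S(x)-s$, so that $EZ=0$, $|Z|\le a$ and $EZ^2\le\zeta a^2$.

With probability tending to one, $\max_xN_x\le a^{-2}$. For such a design, the chi-square divergence of the mixture from the law under the constant $s$ is

$$\prod_xEe^{N_xZZ'}-1\le\exp\Big(\zeta^2a^4\sum_xN_x^2\Big)-1.$$

This tends to zero in probability, since $E\sum N_x^2\le2n$ and $n\zeta^2a^4=n^{-\beta}$. The total variation distance between the two hypotheses therefore tends to zero.

Finally, $\int|g-g'|^p\,dQ$ is a metric for $p<1$, and in it every $a1_S$ is at distance at least $s^p$ from the constant $s$. Every estimate thus has maximal risk at least $(1/4-o(1))s^p$. This exceeds the right side of (2) by a power of $n$.
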